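# Minimax Regret of Functional Kriging from Sparse to Dense Designs: A Reversed Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves at $N$ random sites are each measured with error at $M$ random times. Every curve is a spatially dependent signal plus an independent functional nugget. We determine how closely a predictor that does not know the covariance structure can approach the kriging predictor that does. The signal may have infinitely many principal components, each with its own Matérn range and smoothness. For curves of smoothness $p>1/2$, the minimax regret is
$$(NM)^{-p/(p+1)}+\min\{1,\;N^{-1}(NM)^{1/(2p+1)}\}$$
up to a factor $N^{o(1)}$, for every $M$. The upper bound holds uniformly over infill and increasing domain sampling. Regret is measured against $1+\varepsilon$ times the kriging error when the noise dominates the variation between neighbouring sites, and against a polylogarithmic multiple in general. In the known sparse-to-dense transitions, the rate improves with $M$ and settles at $1/N$. Here it improves, turns at $M=N^{p/(2p^2+2p+1)}$, worsens, and stops converging at $M=N^{2p}$. The main tool is a dimension reduction theorem: $N^{o(1)}$ scalar spatial smoothers, chosen without knowledge of the model, suffice to approximate the functional kriging predictor.

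## 1 Introduction

### 1.1 Literature review

A principal use of a model for spatial functional data is to predict the curve at a new site. Methods include cokriging of basis coefficients (Nerini et al., 2010), trace kriging (Giraldo et al., 2011), operator kriging (Menafoglio and Petris, 2016) and prediction of principal component scores (Liu et al., 2017). Zhang and Li (2022) introduced a model with a functional nugget that covers sparse and dense curves, and both infill and increasing domain sampling. They obtained rates for their covariance estimators and substituted these into the best linear unbiased predictor. The resulting predictor was assessed numerically.

The effect of temporal sampling on *estimation* is well understood for independent curves. The squared error decreases with $M$ until $M\asymp N^{1/(2p)}$ and is of order $1/N$ afterwards (Hall et al., 2006; Li and Hsing, 2010; Cai and Yuan, 2011; Yan and Yao, 2026). Dette and Hu (2026) and Hu and Dette (2026) establish transitions of the same kind for the mean and covariance of spatial functional data.

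The effect of an unknown covariance on *prediction* has mainly been studied for scalar fields. Under infill sampling the covariance need not be consistently estimable (Zhang, 2004), yet plug-in kriging can be efficient in parametric models (Stein, 1999; Putter and Young, 2001). Bachoc (2018) analyses cross-validation in misspecified parametric families. Siviero et al. (2022) bound the excess risk of nonparametric scalar kriging, given an independent training realization on a grid. We know of no matching upper and lower bounds for functional kriging from a single realization.

### 1.2 Motivating examples

**Example 1: sparse curves.** The London house prices analysed by Zhang and Li (2022) have between 5 and 12 sales per house, and the city does not grow with the sample. Their covariance rates do not tend to zero on a fixed domain, so they cannot justify plug-in kriging there.

**Example 2: dense curves.** Suppose the nugget is a random intercept and the signal is $\xi(s)\{1+v(t)\}$, where $v$ is small and oscillating. The average of each curve confounds signal and nugget. The contrast of the curve with $v$ removes the nugget, and becomes informative once $M\|v\|^2$ is large. Kriging with the true covariance uses this contrast. As $M$ grows it can use ever rougher $v$, and $N$ curves are eventually too few to find them. The mechanism is related to near-perfect classification of functional data (Delaigle and Hall, 2012).

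### 1.3 Our contributions

We prove that the price of not knowing the covariance structure is, up to $N^{o(1)}$,
$$\rho(N,M)=(NM)^{-p/(p+1)}+\min\{1,\;N^{-1}(NM)^{1/(2p+1)}\}.\tag{1}$$
The first term is the cost of learning many principal components. The second is the cost described in Example 2. It is present even with one component, a known nugget covariance and a known spatial correlation.

It follows that kriging of sparse curves can be asymptotically efficient on a fixed domain. On an increasing domain, uniform efficiency is possible for $M\le N^{2p-\varepsilon}$ and impossible for $M\ge N^{2p}$.

For $M>\log N$ our predictor does not estimate a covariance. A covariance in $K$ temporal coordinates has order $K^2$ parameters, whereas (1) allows only about $K$ parameters for each predicted coordinate. We show that this many suffice, and that they can be fitted by linear regression.

Section 2 gives the model, Section 3 the predictor and Section 4 the theorems. Section 5 discusses limitations. All proofs are in the Supplementary Material, which follows the references.

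## 2 Model and assumptions

### 2.1 Random field model

Let $\mathcal D=[0,1]^d$, $T=[0,1]$ and $H=L^2(T)$. Following Zhang and Li (2022), we observe
$$Y_{ij}=X(s_i,t_{ij})+U_i(t_{ij})+\epsilon_{ij},\qquad i\le N,\quad j\le M.$$
The field $X$, the functional nuggets $U_i$ and the errors $\epsilon_{ij}$ are independent, centred and Gaussian. Each $U_i$ has covariance operator $\Lambda$, and each error has variance $\sigma^2$. Write $X(s)=X(s,\cdot)$. Let $R(x)$ be the cross-covariance operator of $X(s)$ and $X(s')$ at distance $x$, and put $\Gamma=R(0)+\Lambda$.

Fix an integer $m>d/2$. Let $\mathcal M$ be the Matérn correlation function with spectral density proportional to $(1+|\omega|^2)^{-m}$. We consider
$$R(x)=\int_{[1,\infty)}\mathcal M(ax)\,F(da),\tag{2}$$
where $F$ is an unknown measure whose values are nonnegative trace-class operators on $H$. For $0<\alpha<m$,
$$(a^2+|\omega|^2)^{-\alpha}\propto\int_0^\infty(a^2+y+|\omega|^2)^{-m}y^{m-\alpha-1}dy.$$
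Hence (2) contains every coregionalization model $\sum_j\mathcal C_j(x)\,\psi_j\otimes\psi_j$ whose $\mathcal C_j$ are Matérn covariances with smoothness in $(0,m-d/2]$ and range at most one. The $\psi_j$ need not be orthogonal.

### 2.2 Sampling scheme and prediction risk

The sites $s_1,\dots,s_N$ and a new site $s_0$ are independent, with a common unknown density. The times $t_{ij}$ are independent and uniform on $T$. Sites, times and $(X,U,\epsilon)$ are mutually independent.

Enlarging the domain is equivalent to shrinking the ranges in (2). Our bounds are uniform in $F$, so they cover infill, increasing domain and mixed sampling.

The risk of a predictor is $\mathcal R(\widehat X)=E\|\widehat X(s_0)-X(s_0)\|^2$. The *oracle* $X^*(s_0)$ is the conditional mean of $X(s_0)$ given the data under the true model. It is the kriging predictor, and $\mathcal R^*$ denotes its risk. For $A\ge1$ we call $\mathcal R(\widehat X)-A\mathcal R^*$ the *regret at level* $A$.

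## 3 Prediction method

Let $\phi_1\equiv1,\phi_2,\dots$ be the cosine or the trigonometric basis of $H$, so that $|\phi_k|\le\sqrt2$. Let $H_K$ be the span of the first $K$ elements. Put
$$\ell=\log N,\qquad h=\lfloor(N/\ell^{5/4})^{1/d}\rfloor^{-1},\qquad K_{\rm s}=(NM)^{1/(2p+2)},\qquad K_{\rm d}=(NM)^{1/(2p+1)}.$$
The last $n'=\lceil N/\ell^2\rceil$ curves are used for validation, and the first $n=N-n'$ for training. If $M>N^{2p}$ the upper bound below is trivial, and we set $\widehat X=0$.

### 3.1 A dictionary of scalar smoothers

For the training sites define
$$\mathbf G_a=\{\mathcal M(a|s_i-s_{i'}|)\}_{i,i'\le n},\qquad \mathbf g_a(s)=\{\mathcal M(a|s-s_i|)\}_{i\le n}.$$
Let $\mathcal A=\{e^{j/\ell}:0\le j\le\lceil4\ell^2\rceil\}$. Let $\Pi_j$ be the spectral projection of $\mathbf G_1$ for the interval $(2^{-j-1}n,2^{-j}n]$.

Divide $\mathcal D$ into cubic cells of side $h$. Let $\mathbf u(s)\in\mathbb R^n$ be the weights that give the value at $s$ of the least squares polynomial of degree less than $m$, fitted to the sites in the cell of $s$. Set $\mathbf u(s)=0$ if the fit is not unique.

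Put $q=\lceil\ell^{2/3}\rceil$. Start from $\mathbf u(s)$ or from some $\mathbf g_a(s)$ with $a\in\mathcal A$. Multiply by at most $2q+1$ matrices from $\{\mathbf G_a:a\in\mathcal A\}\cup\{\Pi_j:0\le j\le\ell^2\}$. The resulting vectors $\mathbf w_1(s),\dots,\mathbf w_r(s)$ form the dictionary. Its size satisfies $\log r=O(\ell^{2/3}\log\ell)$.

### 3.2 Regression on the dictionary

Suppose $M>\ell$. Let $M_1=\lceil M^{1/2}\rceil$ and $K_0=\lceil M^{1/4}\rceil$. For each training curve compute a pilot fit and corrected coefficients:
$$\widetilde V_i=\frac1{M_1}\sum_{j\le M_1}\sum_{k\le K_0}Y_{ij}\phi_k(t_{ij})\phi_k,\qquad Z_{ik}=\langle\widetilde V_i,\phi_k\rangle+\frac1{M-M_1}\sum_{j>M_1}\{Y_{ij}-\widetilde V_i(t_{ij})\}\phi_k(t_{ij}).$$

We predict each coordinate $k\le K_{\rm s}$ separately. For $2^b\le k<2^{b+1}$ put $K_k=\lceil\max(K_{\rm s},2^{-b}K_{\rm d})\rceil$. The covariate vector is
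$$x(s)=\Big\{\sum_{i\le n}\mathbf w_{\alpha,i}(s)Z_{ik'}:\ \alpha\le r,\ k'\le K_k\Big\},$$
and the validation responses are $y_i=M^{-1}\sum_jY_{ij}\phi_k(t_{ij})$. We use the modified least squares rule of Forster and Warmuth (2002):
$$\widehat X_k(s)=(1-x^\top G^+x)\,x^\top G^+\sum_{i>n}x(s_i)y_i,\qquad G=xx^\top+\sum_{i>n}x(s_i)x(s_i)^\top.\tag{3}$$
Here $x=x(s)$ and $G^+$ is the pseudoinverse. Finally, $\widehat X=\sum_{k\le K_{\rm s}}\widehat X_k\phi_k$.

### 3.3 Very sparse curves

Suppose $M\le\ell$, and put $K=\lceil K_{\rm s}\rceil$. Let $\Theta$ be the finite set of $H_K$-valued models in which $F$ is supported on $\mathcal A$, $\sigma^2>0$, and $\sigma^2$ and all matrix entries lie in $N^{-6}\mathbb Z\cap[-N,N]$.

Let $f_\theta(s,t)$ be the kriging predictor from the training curves under $\theta$, clipped to $[-\ell,\ell]$. Let $\bar Y_i$ be $Y_{i1}$ clipped in the same way. Define
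$$\widehat X=\frac1{n'+1}\sum_{j=0}^{n'}\sum_{\theta}\pi_j(\theta)f_\theta,\qquad \pi_j(\theta)\propto\exp\Big[-\frac1{8\ell^2}\sum_{n<i\le n+j}\{\bar Y_i-f_\theta(s_i,t_{i1})\}^2\Big].\tag{4}$$

## 4 Theoretical properties

Fix $B\ge3$. Positive constants $c,C$ depend only on $(d,m,p,B)$, and $N$ is assumed to exceed such a constant. Inequalities between operators refer to quadratic forms. Write $\Gamma_{kk}=\langle\phi_k,\Gamma\phi_k\rangle$, and define the micro-scale covariance
$$R_{\rm mic}=\int\kappa(a)F(da),\qquad\kappa(a)=\min(1,ah)^{2m-d}.$$

**Assumption 1.** The site density and $\sigma^2$ lie in $[1/B,B]$.

**Assumption 2.** $\sum_kk^{2p}\Gamma_{kk}\le B$, where $p>1/2$.

**Assumption 3.** The covariance has the form (2).

**Assumption 4.** $R_{\rm mic}\le B(\Lambda+I/M)$.

Assumption 2 is Sobolev smoothness of the curves. No eigengap or mixing rate is required. Assumption 4 affects only the constant in front of $\mathcal R^*$. It says that the part of the signal that cannot be interpolated from neighbouring sites is dominated by the noise. It holds for every $M$ if $R(0)\le B\Lambda$, that is, if the nugget-to-sill ratio of every contrast is bounded below. It also holds without a nugget when $\|R_{\rm mic}\|\le B/M$.

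The first theorem concerns weights $w=(w_1,\dots,w_n)\in H^n=\mathbb R^n\otimes H$. Put $\Lambda_M=\Lambda+\sigma^2I/M$ and
$$Q_\phi(w)=\operatorname{var}\Big\{\langle X(s_0),\phi\rangle-\sum_i\langle X(s_i),w_i\rangle\ \Big|\ s_0,\dots,s_n\Big\}+\sum_i\langle w_i,\Lambda_Mw_i\rangle.\tag{5}$$
This is the error in predicting $\langle X(s_0),\phi\rangle$ from curves observed in white noise of level $\sigma^2/M$.

**Theorem 4.1.** *Under Assumptions 1–4 there is an event $\mathcal G$, determined by the training sites and of probability at least $1-C/N$, with the following property. For every $K$ and $\phi\in H_K$ there are nonrandom $\beta_1,\dots,\beta_r\in H_K$ such that $w=1_{\mathcal G}\sum_\alpha\mathbf w_\alpha(s_0)\otimes\beta_\alpha$ satisfies*
$$EQ_\phi(w)\le(1+C/\ell)\,E\min_{H_K^n}Q_\phi+C\langle\phi,\Gamma\phi\rangle/N.$$

**Remark.** On irregular sites the matrices $\mathbf G_a$ do not commute, and neither need the values of $F$. The kriging equations therefore do not split into scalar problems. Their solution nevertheless has approximate tensor rank $N^{o(1)}$, with spatial factors that do not depend on the model.

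The next two theorems give the minimax regret.

**Theorem 4.2.** *Under Assumptions 1–3, for every $M\ge1$,*
$$\mathcal R(\widehat X)\le A_N\mathcal R^*+\exp(\ell^{3/4})\,\rho(N,M).$$
*Here $A_N=1+C\ell^{-c}$ if $M\le\ell$ or Assumption 4 holds, and $A_N=\ell^C$ otherwise.*

**Theorem 4.3.** *For every $M\ge1$, every $1\le A\le N^c$ and every predictor $\widetilde X$, some model satisfying Assumptions 1–4 has*
$$\mathcal R(\widetilde X)-A\mathcal R^*\ge cA^{-2d-2}\rho(N,M).$$
*The model can be taken separable, with $\Lambda$, $\sigma^2$ and the spatial correlation known. When the second term of (1) is the larger, one principal component suffices.*

Thus for each fixed $A>1$, the minimax regret over Assumptions 1–4 is $N^{o(1)}\rho(N,M)$. The same holds over Assumptions 1–3 at level $A=\ell^C$.

**Remark (Reversed phase transition).** Put $M^*=N^{p/(2p^2+2p+1)}$. There are three phases.

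| Measurements per curve | Regret | Effect of increasing $M$ |
|---|---|---|
| $M\le M^*$ | $(NM)^{-p/(p+1)}$ | regret decreases |
| $M^*\le M\le N^{2p}$ | $(M/N^{2p})^{1/(2p+1)}$ | regret increases |
| $M\ge N^{2p}$ | $1$ | regret does not vanish |

For $p=2$ the regret is $N^{-2/3}$ for sparse curves and reaches its minimum $N^{-10/13}$ at $M=N^{2/13}$. The turn always precedes the classical threshold $N^{1/(2p)}$, and the rate $1/N$ is never reached. Extra measurements can be discarded, so they do not make prediction worse. Beyond $M^*$, they can help the oracle more than they help any feasible predictor.

**Corollary 4.4.** *Suppose Assumptions 1–4 hold and $X$ has an independent summand $\xi(s)\psi(t)$. Let $\xi$ have unit variance and Matérn correlation with fixed smoothness $\nu$ and inverse range $a_0\le N^{1/d}$. Let $\|\psi\|$ be bounded away from zero, with $\psi\otimes\psi\le B(\Lambda+I/M)$. Put $L=N/a_0^d$. If $\rho(N,M)L^{2\nu/(2\nu+d)}\le N^{-\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathcal R(\widehat X)/\mathcal R^*\to1$ uniformly over such models.*

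**Remark (Effect of infill).** The quantity $L$ is the number of sites per correlation volume. On a fixed domain with bounded $M$, the predictor is efficient if $\nu<dp/2$, which in the plane means $\nu<p$. On an increasing domain $L$ is bounded, and the predictor is efficient for all $M\le N^{2p-\varepsilon}$. This last exponent is sharp: for $M\ge N^{2p}$ and fixed $A$, the models in the proof of Theorem 4.3 have bounded $L$ and signal variance bounded away from zero.

## 5 Discussion

For estimation, sufficiently dense curves are as good as fully observed ones. For prediction, they can put the oracle out of reach, because kriging exploits small, rough features of the principal components that are not shared by the nugget.

Several questions remain open. The bounds differ by the factor $\exp(\ell^{3/4})$, and we do not determine the regret at level exactly one. We do not know whether Assumption 4 is needed for $A_N\to1$. We have assumed a zero mean, uniform times and known $p$ and $m$. The predictor (3) runs in polynomial time, while (4) does not. Both are designed to establish rates and have not been tuned for practical use.

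## References

Bachoc, F. (2018). Asymptotic analysis of covariance parameter estimation for Gaussian processes in the misspecified case. *Bernoulli*, 24, 1531–1575.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33, 1643–1697.

Brenner, S. C. and Scott, L. R. (2008). *The Mathematical Theory of Finite Element Methods*. Springer.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.*, 39, 2330–2355.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B*, 74, 267–286.

Dette, H. and Hu, Q. (2026). Mean estimation in spatial functional data. arXiv:2610.31949.

Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. *Math. Geol.*, 15, 687–699.

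Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 64, 76–102.

Giraldo, R., Delicado, P. and Mateu, J. (2011). Ordinary kriging for function-valued spatial data. *Environ. Ecol. Stat.*, 18, 411–426.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.*, 34, 1493–1517.

Hu, Q. and Dette, H. (2026). Covariance estimation in spatial functional data: From sparse to dense sampling. arXiv:2612.41558.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.*, 36, 2183–2206.

Kressner, D. and Uschmajew, A. (2016). On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra Appl.*, 493, 556–572.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.*, 38, 3321–3351.

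Liu, C., Ray, S. and Hooker, G. (2017). Functional principal component analysis of spatially correlated data. *Stat. Comput.*, 27, 1639–1654.

Menafoglio, A. and Petris, G. (2016). Kriging for Hilbert-space valued random fields: The operatorial point of view. *J. Multivariate Anal.*, 146, 84–94.

Nerini, D., Monestiez, P. and Manté, C. (2010). Cokriging for spatial functional data. *J. Multivariate Anal.*, 101, 409–418.

Putter, H. and Young, G. A. (2001). On the effect of covariance function estimation on the accuracy of kriging predictors. *Bernoulli*, 7, 421–438.

Siviero, E., Chautru, E. and Clémençon, S. (2022). A statistical learning view of simple kriging. arXiv:2202.07365.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Wendland, H. and Rieger, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.*, 101, 729–748.

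Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.*, 99, 250–261.

Zhang, H. and Li, Y. (2022). Unified principal component analysis for sparse and dense functional data under spatial dependency. *J. Bus. Econom. Statist.*, 40, 1523–1537. arXiv:2006.13489.

# Supplementary Material

## S.1 Notations

Write $\|z\|_G^2=\langle z,Gz\rangle$, $V_i=X(s_i)+U_i$ and $Q_k=Q_{\phi_k}$. Let $P_K$ project onto $H_K$. Assumption 2 and the Cauchy–Schwarz inequality give
$$\sup_tE\{P_KV_i(t)\}^2\le C,\qquad \sup_tE\{(V_i-P_KV_i)(t)\}^2\le CK^{1-2p},\qquad E\|V_i-P_KV_i\|^2\le BK^{-2p}.$$
The same bounds hold for $X(s_i)$ and $U_i$. The two terms of (1), before truncation at one, are
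$$K_{\rm s}^{-2p}=K_{\rm s}^2/(NM),\qquad MK_{\rm d}^{-2p}=K_{\rm d}/N.$$

Let $|g|_j$ be the $L^2$ Sobolev seminorm of order $j$. The reproducing kernel norm of $\mathcal M(a\,\cdot)$ on $\mathbb R^d$ satisfies, for $a\ge1$,
$$\|g\|_a^2\asymp\sum_{j\le m}a^{d-2j}|g|_j^2\asymp a^d\|g\|_{L^2}^2+a^{d-2m}\|g\|_{H^m}^2.$$
We use the standard identities
$$y^\top\mathbf G_ay=\sup_{\|g\|_a\le1}\Big\{\sum_iy_ig(s_i)\Big\}^2,\qquad y^\top\mathbf G_a^{-1}y=\min\{\|g\|_a^2:g(s_i)=y_i\ \text{for all }i\}.$$

A set of $n$ sites is *regular* if, for every cell $\Delta$ and every polynomial $f$ of degree less than $m$,
$$(2B)^{-1}\int_\Delta f^2\le n^{-1}\sum_{s_i\in\Delta}f(s_i)^2\le2B\int_\Delta f^2.$$
It is *separated* if all distances are at least $N^{-3}$. At most $N+1$ random sites are separated with probability at least $1-C/N$.

Let $a^\flat$ be the largest element of $\mathcal A$ not exceeding $a$. On any separated set of at most $N+1$ sites,
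$$(1-C/\ell)\mathbf G_{a^\flat}\le\mathbf G_a\le(1+C/\ell)\mathbf G_{a^\flat}.\tag{S.1}$$
For $a\le\max\mathcal A$ this follows by comparing the spectral densities, which are proportional to $a^{2m-d}(a^2+|\omega|^2)^{-m}$. For larger $a$ both matrices are within $1/N$ of $I$ in norm, because $\mathcal M$ decays exponentially. The same comparison gives $\mathbf G_1\ge N^{4(d-2m)}I/2$, so $\Pi_j=0$ for $j>\ell^2$.

## S.2 Technical Lemmas

In Lemmas 1 and 2, the number of sites $n$ may be any integer in $[N/2,N]$. Note that $nh^d\asymp\ell^{5/4}$.

**Lemma 1.** *The sites are regular with probability at least $1-\exp(-c\ell^{5/4})$. For distinct regular sites:*

*(a) $\mathbf G_a\asymp\mathbf H_a:=na^{-d}\sum_{j\ge0}(1+2^ja^{-2m})^{-1}\Pi_j$ for $1\le a\le1/h$.*

*(b) $c\ell^{-5/4}\mathbf G_{1/h}\le\mathbf G_a\le C\ell^{5/4}I$ for $a\ge1/h$.*

*(c) For all $s\in\mathcal D$ we have $\sum_i|\mathbf u_i(s)|\le C$. If $\xi$ has covariance $\mathcal M(a\,\cdot)$, then $\operatorname{var}\{\xi(s)-\sum_i\mathbf u_i(s)\xi(s_i)\}\le C\kappa(a)$.*

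**Proof of Lemma 1.** In each cell take a basis of polynomials that is orthonormal for the site density. Products of two basis elements have supremum and variance at most $Ch^{-d}$. Bernstein's inequality for the entries of the empirical Gram matrix, with a union bound over cells, gives the probability statement. Regularity implies that each cell contains at most $C\ell^{5/4}$ sites.

(a) By the Bramble–Hilbert lemma (Brenner and Scott, 2008), each $g\in H^m(\Delta)$ is uniformly within $Ch^{m-d/2}|g|_{m,\Delta}$ of a polynomial of degree less than $m$. With regularity this yields a sampling inequality of the type in Wendland and Rieger (2005):
$$\|g\|_{L^2(\mathcal D)}^2+h^{2m}|g|_{m,\mathcal D}^2\asymp n^{-1}\sum_ig(s_i)^2+h^{2m}|g|_{m,\mathcal D}^2.$$
There is one extension operator from $\mathcal D$ to $\mathbb R^d$ that is bounded on both $L^2$ and $H^m$ (Stein, 1970, Chapter VI). So in minimizing $\|g\|_a$ over interpolants, we may take all norms on $\mathcal D$. Since $ah\le1$, we obtain
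$$\mathbf G_a^{-1}\asymp a^dn^{-1}I+a^{d-2m}\mathbf G_1^{-1}\asymp\mathbf H_a^{-1}.$$

(b) The upper bound follows from row sums, since $\mathcal M$ is positive, decreasing and exponentially decaying. For the lower bound, take a smooth $\chi$ that equals one at the sites, vanishes outside the balls $\mathcal B(s_i,1/a)$, and has $|D^j\chi|\le Ca^j$. Then
$$\|\chi g\|_a^2\le C\sum_i\sum_{j\le m}a^{d-2j}\int_{\mathcal B(s_i,1/a)}|D^jg|^2\le C\sum_i\sum_{j\le m}h^{2j-d}\int_{\mathcal B(s_i,h)}|D^jg|^2.$$
To see the second inequality, rescale to $h=1$. Terms with $j\ge d/2$ are immediate. For $j<d/2$, use Hölder's inequality and the embedding $H^{m-j}\subset L^{d/j}$, where $d/0=\infty$. The balls $\mathcal B(s_i,h)$ overlap at most $C\ell^{5/4}$ times. Hence $\|\chi g\|_a^2\le C\ell^{5/4}\|g\|_{1/h}^2$, and so $\mathbf G_a^{-1}\le C\ell^{5/4}\mathbf G_{1/h}^{-1}$.

(c) The least squares fit $f$ to data $y$ satisfies
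$$f(s)^2\le Ch^{-d}\int_\Delta f^2\le C(nh^d)^{-1}\sum_{s_i\in\Delta}y_i^2\le C\max_iy_i^2.$$
This bounds $\sum_i|\mathbf u_i(s)|$, so the variance is at most $C$. The weights reproduce polynomials, so Bramble–Hilbert also gives $|g(s)-\sum_i\mathbf u_i(s)g(s_i)|\le C(ah)^{m-d/2}\|g\|_a$. ∎

We next compare (5) with a criterion whose spatial matrices commute. Fix $\phi$ and write $Q=Q_\phi$, $\mathbf u=\mathbf u(s_0)$ and $\mu=\langle\phi,R_{\rm mic}\phi\rangle$. Let $Q^+$ be $Q$ with $\Lambda_M$ replaced by $\Lambda_M^+=\Lambda_M+R_{\rm mic}$. Define
$$\mathbf C=\int\mathbf G_a\otimes F(da),\qquad\mathbf C_0=\int_{a\le1/h}\mathbf H_a\otimes F(da),$$
$$Q^0(w)=\|\mathbf u\otimes\phi-w\|_{\mathbf C_0}^2+\|w\|_{I\otimes\Lambda_M^+}^2+\mu.$$
For regular sites, Lemma 1 gives
$$c\,\mathbf C_0\le\mathbf C\le C\,\mathbf C_0+C\ell^{5/4}I\otimes R_{\rm mic}.\tag{S.2}$$

**Lemma 2.** *Under Assumptions 1 and 3, for regular sites and every $s_0$,*
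$$Q^+\le\ell^CQ^0,\qquad\min Q^0\le\ell^C(\min Q+\mu).$$
*Moreover, $\mu\le\ell^CE\min Q$.*

**Proof of Lemma 2.** Put $z=\mathbf u\otimes\phi-w$. By Lemma 1(c), the square root of the variance in (5) differs from $\|z\|_{\mathbf C}$ by at most $C\mu^{1/2}$. Also $\|z\|_{I\otimes R_{\rm mic}}^2\le C\mu+2\|w\|_{I\otimes R_{\rm mic}}^2$. The first inequality now follows from (S.2).

Let $\mathbf P=\sum_{2^j\le h^{-2m}}\Pi_j$, acting on the spatial factor. For $a\le1/h$, the definition of $\mathbf H_a$ gives
$$\mathbf H_a\ge\tfrac12nh^d\kappa(a)\mathbf P,\qquad(I-\mathbf P)\mathbf H_a\le nh^d\kappa(a)I.$$
With Lemma 1(a) and (b), this shows that $\kappa(a)\mathbf P\le C\mathbf G_a$ for all $a\ge1$. Thus $\mathbf P\otimes R_{\rm mic}\le C\,\mathbf C$.

Now $\mathbf P$ commutes with $\mathbf C_0$, and
$$\mathbf u\otimes\phi-\mathbf Pw=(I-\mathbf P)\mathbf u\otimes\phi+\mathbf Pz,\qquad\mathbf Pw=\mathbf P\mathbf u\otimes\phi-\mathbf Pz.$$
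Therefore
$$Q^0(\mathbf Pw)\le C\ell^{5/4}\mu+C\|z\|_{\mathbf C}^2+\|w\|_{I\otimes\Lambda_M}^2\le\ell^C\{Q(w)+\mu\}.$$

Finally, with probability at least $c$ no site is within $N^{-1/d}$ of $s_0$. On this event take a smooth bump $g$ with $g(s_0)=1$ and radius $\min(1/a,N^{-1/d})$. It vanishes at all other sites, and $\|g\|_a^2\le\ell^C/\kappa(a)$. Hence the Gram matrix of $s_0,\dots,s_n$ dominates $\ell^{-C}\kappa(a)\mathbf e_0\mathbf e_0^\top$. Tensoring with $F(da)$ and integrating gives $\min Q\ge\ell^{-C}\mu$. ∎

**Lemma 3.** *(a) With all $N$ sites in (5), $E\min Q_\phi\le E\langle X^*(s_0)-X(s_0),\phi\rangle^2$.*

*(b) Let $M>\ell$, and let $w\in H_K^n$ depend only on $s_0,\dots,s_n$. With $Z_i=\sum_{k\le K}Z_{ik}\phi_k$,*
$$E\Big\{\langle X(s_0),\phi\rangle-\sum_i\langle Z_i,w_i\rangle\Big\}^2\le(1+C\ell^{-c})EQ_\phi(w).$$

**Proof of Lemma 3.** Condition on the sites throughout.

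(a) Write $\langle X^*(s_0),\phi\rangle=\sum w_{ij}Y_{ij}$, and put $w_i(t)=\sum_jE(w_{ij}\mid t_{ij}=t)$. Averaging $\sum_jw_{ij}V_i(t_{ij})$ over all the times gives $\langle V_i,w_i\rangle$. Also $\|w_i\|^2\le M\sum_jEw_{ij}^2$. Jensen's inequality gives the claim.

(b) The bias and variance of the pilot fit satisfy
$$\sup_tE\{V_i(t)-\widetilde V_i(t)\}^2\le C(K_0^{1-2p}+K_0/M_1)\le CM^{-c}.$$
Given $X$ and $U$, the errors $Z_i-P_KV_i$ are independent and centred. For $v\in H_K$, conditioning also on the pilot gives
$$E\langle Z_i-P_KV_i,v\rangle^2\le(\sigma^2+CM^{-c})\|v\|^2/(M-M_1).$$
This is at most $(1+C\ell^{-c})\sigma^2\|v\|^2/M$. ∎

**Lemma 4.** *Let $e_k(n_1)=E\min_{H^{n_1}}Q_k$ when $n_1$ sites are used. Under Assumptions 1–4, if $M\le N^{2p}$,*
$$\sum_{k\le K_{\rm s}}E\min_{H_{K_k}^n}Q_k\le(1+C/\ell)\sum_{k\le K_{\rm s}}e_k(N)+C\ell^2\rho(N,M).$$

**Proof of Lemma 4.** Consider $n_1$ sites, where $n<n_1\le N$, and let $\Sigma=\mathbf C+I\otimes\Lambda_M$ on $H^{n_1}$. Except on an event of probability at most $N^{-3}$, all subsets of $n_1-1$ sites are regular. This event is invariant under permutations. On the exceptional event we use $Q_k(0)\le\Gamma_{kk}$.

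Off the exceptional event, the Schur complements $S_i=\{(\Sigma^{-1})_{ii}\}^{-1}$ satisfy
$$\langle v,S_iv\rangle=\min_{z:\,z_i=v}\|z\|_\Sigma^2\le C\langle v,(R_{\rm mic}+\Lambda_M)v\rangle\le C\langle v,\Lambda_Mv\rangle.\tag{S.3}$$
Here we took $z=\{\mathbf e_i-\mathbf u(s_i)\}\otimes v$, with $\mathbf u$ computed from the other sites, and used Lemma 1(c) and Assumption 4.

*Deleting sites.* If $w^*$ minimizes $Q_k$, then $Q_k(w)=Q_k(w^*)+\|w-w^*\|_\Sigma^2$. Deleting site $i$ therefore raises the minimum by $\langle w_i^*,S_iw_i^*\rangle$. By (S.3) these increases sum to at most $CQ_k(w^*)$. Exchangeability gives
$$e_k(n_1-1)\le(1+C/n_1)e_k(n_1)+N^{-3}\Gamma_{kk}.$$
Iterating, $e_k(n)\le(1+C/\ell)e_k(N)+\Gamma_{kk}/N$.

*Truncating the weights.* Now use the sites $s_0,\dots,s_n$. Let $W$ be the block operator whose $i$th row holds the optimal weights for predicting $X(s_i)$ from the other sites. The leave-one-out identity (Dubrule, 1983) is $I-W=\operatorname{diag}(S_i)\Sigma^{-1}$. By (S.3) and $\Sigma\ge I\otimes\Lambda_M$,
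$$\|(I\otimes\Lambda_M^{-1/2})W(I\otimes\Lambda_M^{1/2})\|\le C.$$
Let $P$ project onto the coordinates $2^b\le k<2^{b+1}$, and let $K$ be their common value of $K_k$. Since $\|P\Lambda_MP\|\le B2^{-2pb}+\sigma^2/M$ and $\Lambda_M\ge\sigma^2I/M$,
$$\|(I\otimes P)W\|^2\le C(1+M2^{-2pb}).$$

The optimal weights for coordinate $k$ are $w_i^k=W_{0i}^*\phi_k$. Put $V^\perp=(V_i-P_KV_i)_i$. Projection does not increase the white noise term, so
$$Q_k(P_Kw^k)\le(1+1/\ell)Q_k(w^k)+(1+\ell)E\{\langle(WV^\perp)_0,\phi_k\rangle^2\mid s_0,\dots,s_n\}.$$
Sum the last conditional expectation over the block and integrate off the exceptional event. By exchangeability, row zero can be replaced by the average over rows. The result is at most
$$C(1+M2^{-2pb})K^{-2p}\le C(K_{\rm s}^{-2p}+MK_{\rm d}^{-2p})=C\rho(N,M).$$
There are at most $C\ell$ blocks. ∎

**Lemma 5.** *Let $(x_0,y_0)$ and the $n'$ validation pairs be independent and identically distributed.*

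*(a) If the covariates have dimension $D$, the rule (3) satisfies*
$$E(y_0-\widehat y)^2\le\inf_\beta E(y_0-\beta^\top x_0)^2+\frac{2D}{n'+1}E\max_iy_i^2.$$

*(b) If the responses and all $f_\theta$ lie in $[-\ell,\ell]$, the rule (4) satisfies*
$$E(y_0-\widehat y)^2\le\min_\theta E\{y_0-f_\theta(x_0)\}^2+\frac{8\ell^2\log|\Theta|}{n'+1}.$$

**Proof of Lemma 5.** Part (a) follows the argument of Forster and Warmuth (2002). Write $\widehat y=(1-\lambda)z$, where $\lambda=x_0^\top G^+x_0\in[0,1]$. The least squares fit to all $n'+1$ pairs has residual $(1-\lambda)y_0-z$ at $x_0$, and
$$(y_0-\widehat y)^2-\{(1-\lambda)y_0-z\}^2=\lambda(2-\lambda)(y_0^2-z^2)\le2\lambda y_0^2.$$
By exchangeability, the expected squared residual equals the expected minimal average loss, which is at most the infimum in (a). The $n'+1$ leverages sum to at most $D$, which bounds $E\lambda y_0^2$.

Part (b) is the mirror averaging inequality of Juditsky et al. (2008). It applies because $f\mapsto\exp\{-(y-f)^2/(8\ell^2)\}$ is concave on $[-\ell,\ell]$. ∎

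**Lemma 6.** *Let $\Xi$ be a centred Gaussian element of a Hilbert space with covariance eigenvalues $\lambda_j$. Let $\mathcal I$ be its mutual information with a random element $\widetilde\Xi$. For every $\lambda>0$,*
$$E\|\Xi-\widetilde\Xi\|^2\ge\sum_j\lambda_j-\lambda^{-1}\sum_j\lambda_j^2-2\lambda\mathcal I.$$

**Pro of of Lemma 6.** The coordinates of $\Xi$ are independent, so their mutual informations $\mathcal I_j$ with $\widetilde\Xi$ sum to at most $\mathcal I$. By the Gaussian rate–distortion bound, coordinate $j$ has mean squared error at least
$$\lambda_je^{-2\mathcal I_j}\ge\min(\lambda_j,\lambda)(1-2\mathcal I_j)\ge\lambda_j-\lambda_j^2/\lambda-2\lambda\mathcal I_j.\qquad∎$$

## S.3 Proofs of the Main Theorems

### S.3.1 Proof of Theorem 4.1

We compare the growth of tensor rank along an iterative solver with its speed of convergence. This is a known device in numerical linear algebra (Kressner and Uschmajew, 2016). Lemmas 1 and 2 supply the preconditioner and the starting point.

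Compress all temporal operators to $H_K$, which preserves the assumptions. Let $\mathcal G$ be the event that the training sites are regular and separated, and work on $\mathcal G$. Put $\Gamma_\phi=\langle\phi,\Gamma\phi\rangle$.

Push $F$ forward under $a\mapsto a^\flat$, obtaining masses $F_a$ for $a\in\mathcal A$. This does not increase $R_{\rm mic}$. Let $\widetilde Q$ be the criterion of the rounded model, and let $\mathbf C_0$, $\Lambda_M^+$, $\mu$ and $Q^0$ refer to that model. The minimizer of $\widetilde Q$ is $w^*=\widetilde\Sigma^{-1}g$, where
$$\widetilde\Sigma=\sum_{a\in\mathcal A}\mathbf G_a\otimes F_a+I\otimes\Lambda_M,\qquad g=\sum_{a\in\mathcal A}\mathbf g_a(s_0)\otimes F_a\phi.$$

Put $\Sigma_0=\mathbf C_0+I\otimes\Lambda_M^+$. It has the form $\sum_j\Pi_j\otimes D_j$ with nonrandom positive definite $D_j$, so $\Sigma_0^{-1}=\sum_j\Pi_j\otimes D_j^{-1}$. By (S.2) and Assumption 4,
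$$c\,\Sigma_0\le\widetilde\Sigma\le C\ell^{5/4}\Sigma_0.$$
The minimizer of $Q^0$ is
$$w^0=\sum_j\Pi_j\mathbf u(s_0)\otimes D_j^{-1}(D_j-\Lambda_M^+)\phi.$$
Lemma 2 gives $\widetilde Q(w^0)\le\ell^C(\min\widetilde Q+\mu)$.

The operator $\mathbf T=\Sigma_0^{-1}\widetilde\Sigma$ is self-adjoint in the $\widetilde\Sigma$ inner product, with spectrum in $[c,C\ell^{5/4}]$. A rescaled Chebyshev polynomial provides a nonrandom polynomial $f$ of degree $q-1$ such that, on this interval,
$$|1-xf(x)|\le2\exp(-cq\ell^{-5/8})\le2\exp(-c\ell^{1/24}).$$
Set
$$w=w^0+f(\mathbf T)\Sigma_0^{-1}(g-\widetilde\Sigma w^0).$$
Expanding the products expresses $w$ as $\sum_\alpha\mathbf w_\alpha(s_0)\otimes\beta_\alpha$ with nonrandom $\beta_\alpha$, since each spatial factor contains at most $2q+1$ matrices. Also $w-w^*=\{I-\mathbf Tf(\mathbf T)\}(w^0-w^*)$. Hence
$$\widetilde Q(w)\le\min\widetilde Q+\ell^C\exp(-c\ell^{1/24})(\min\widetilde Q+\mu).\tag{S.4}$$
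By the last claim of Lemma 2, $E\{\widetilde Q(w);\mathcal G\}\le(1+1/\ell)E\min\widetilde Q$.

It remains to undo the rounding. If $s_0,\dots,s_n$ are separated, (S.1) shows that $Q_\phi$ and $\widetilde Q$ agree within a factor $1\pm C/\ell$. The remaining event, including $\mathcal G^c$, has probability at most $C/N$. On it we use $\min\widetilde Q\le\Gamma_\phi$ and $Q_\phi(w)\le C\Gamma_\phi$. The last bound is clear off $\mathcal G$, where $w=0$. On $\mathcal G$, (S.1) for the training sites and (S.4) give
$$Q_\phi(w)\le2\Gamma_\phi+C\|w\|_{\widetilde\Sigma}^2\le C\{\Gamma_\phi+\widetilde Q(w)\}\le C\Gamma_\phi.\qquad∎$$

### S.3.2 Proof of Theorem 4.2

Write $\rho=\rho(N,M)$ and note that $\rho\ge1/N$. If $M>N^{2p}$, then $\mathcal R(0)\le B\le B\rho$.

**Part I: $\ell<M\le N^{2p}$.** Under Assumption 4, Theorem 4.1 and Lemmas 4 and 3(a) give weights $w^k\in H_{K_k}^n$ of dictionary form with
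$$\sum_{k\le K_{\rm s}}EQ_k(w^k)\le(1+C/\ell)\mathcal R^*+C\ell^2\rho.\tag{S.5}$$

Without Assumption 4, apply Theorem 4.1 and Lemma 4 to the model with nugget covariance $\Lambda+R_{\rm mic}$. It satisfies Assumptions 1–4 with $2B$ in place of $B$, and its criterion is $Q_k^+\ge Q_k$. With $N$ sites, Lemmas 1 and 2 give
$$E\min Q_k^+\le\ell^CE\min Q_k+\Gamma_{kk}/N.$$
By Lemma 3(a), (S.5) then holds with $\ell^C$ in place of $1+C/\ell$.

Given $X$ and the training data, the validation pairs are independent and identically distributed. Add a fictitious curve at $s_0$. Its response $y_0$ equals $\langle X(s_0),\phi_k\rangle$ plus an error that is centred given $X$, $s_0$ and all the data. The variance of this error cancels from both sides of Lemma 5(a). Use the coefficients of $w^k$ as $\beta$, and apply Lemma 3(b):
$$E\{\widehat X_k(s_0)-\langle X(s_0),\phi_k\rangle\}^2\le(1+C\ell^{-c})EQ_k(w^k)+C\ell^2\frac{rK_k}NE\max_iy_i^2.$$

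The difference $y_i-\langle V_i,\phi_k\rangle$ is an average of $M$ martingale differences with $L^\ell$ norms at most $C\ell^{1/2}$. Burkholder's inequality bounds its $L^\ell$ norm by $C\ell^{3/2}M^{-1/2}$. Hence $E\max_iy_i^2\le C\ell^3(\Gamma_{kk}+1/M)$. Furthermore,
$$\frac1N\sum_{k\le K_{\rm s}}K_k(\Gamma_{kk}+1/M)\le C\Big(\frac{K_{\rm d}}N+\frac{K_{\rm s}^2+\ell K_{\rm d}}{NM}\Big)\le C\ell\rho.$$
The coordinates $k>K_{\rm s}$ contribute at most $BK_{\rm s}^{-2p}$. The total remainder is at most $\ell^Cr\rho\le\exp(\ell^{3/4})\rho$.

**Part II: $M\le\ell$.** The covariance matrix of the $M$ observations on one curve is at most $CM\,I$. Consider the optimal weights for predicting $X(s_0,t)$. Setting the weights $w_i$ of curve $i$ to zero raises the error by at most $CM|w_i|^2$, while $\sigma^2\sum_i|w_i|^2$ is at most the error. As in Lemma 4, the oracle based on the training curves therefore has risk at most
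$$(1+CM/n)^{n'}\mathcal R^*\le(1+C/\ell)\mathcal R^*.$$

Call the model with signal $P_KX$ and nuggets $P_KU_i$ the truncated model. Obtain $\theta\in\Theta$ from it in two steps. First replace $a$ by $a^\flat$. Then round $\sigma^2$ upwards, and replace each covariance matrix $D$ by a grid matrix between $D$ and $D+N^{-4}I$. For any weights $w$, the second step raises the conditional prediction error by at most
$$C\ell^2KN^{-4}(NM+1)(1+|w|^2)\le N^{-1}(1+|w|^2).\tag{S.6}$$

Attach $M$ random times to $s_0$, giving $n+1$ exchangeable curves. Let $W_0$ and $W_\theta$ be their leave-one-curve-out kriging matrices under the true model and under $\theta$. The identity $I-W=\operatorname{diag}(S_i)\Sigma^{-1}$ shows that both have norm at most $CM$.

Let $\mathcal S$ be the event that the sites are separated. By exchangeability, the risk of either rule on $\mathcal S$ is
$$\mathcal L(W)=\frac1{(n+1)M}E\big\{|(I-W)\mathbf X-W\mathbf U-W\boldsymbol\epsilon|^2;\mathcal S\big\},$$
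where the bold symbols collect values at the design points. Let $\mathcal L'$ and $\mathcal L_\theta$ be the same quantity under the truncated model and under $\theta$.

Minkowski's inequality gives $|\mathcal L^{1/2}-\mathcal L'^{1/2}|\le CMK^{-p}$ at both matrices. By (S.1), (S.6) and the optimality of $W_\theta$,
$$\mathcal L'(W_\theta)\le(1+C/\ell)\mathcal L_\theta(W_\theta)\le(1+C/\ell)\mathcal L_\theta(W_0)\le(1+C/\ell)\mathcal L'(W_0)+C/N.$$
Thus $\mathcal L(W_\theta)\le(1+C/\ell)\mathcal R^*+C\ell^3\rho$.

All pointwise variances are bounded, so by Gaussian tails, clipping the responses and predictors costs at most $C/N$. The event $\mathcal S^c$ costs at most $C\ell^2/N$. Apply Lemma 5(b) conditionally, as in Part I. Since $\log|\Theta|\le C\ell^3K^2$, aggregation costs at most $C\ell^7K^2/N\le C\ell^8\rho$. ∎

### S.3.3 Proof of Theorem 4.3

Take uniform sites and $\sigma=1$. Let $c_0$ be a small constant, and put $\eta=c_1/A$, where the small constant $c_1$ is chosen after $c_0$. The restriction $A\le N^c$ ensures that the integer $J$ below tends to infinity with $N$.

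In both constructions the scalar fields $\xi$ have covariance $\mathcal M(J^{1/d}\,\cdot)$. Their covariance operator on $L^2(\mathcal D)$ has trace one and squared Hilbert–Schmidt norm at most $C_1/J$.

We bound $\mathcal R^*$ using two facts. First, $1-\mathcal M(x)\le Cx$ because $m-d/2\ge1/2$. So projecting $\xi$ onto step functions on $\lceil J^{1/d}/\eta\rceil^d\le CJ\eta^{-d}$ equal cubes leaves mean squared error at most $C\eta$. Second, for unit vectors $g\in L^2(\mathcal D)$ and $\phi\in H$,
$$E\Big\{\frac1{NM}\sum_{i,j}Y_{ij}g(s_i)\phi(t_{ij})-\langle X,g\otimes\phi\rangle\Big\}^2\le\frac{\langle\phi,\Gamma\phi\rangle+C/M}N.\tag{S.7}$$
This holds because, given $X$, the $N$ curves contribute independent unbiased terms.

**Part I: the first term of (1) is the larger.** Then $K_{\rm s}^2/M\ge K_{\rm d}\ge K_{\rm s}$. So $M\le K_{\rm s}$ and $K_{\rm s}^2/N=MK_{\rm s}^{-2p}\le1$. Put
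$$K=\lfloor K_{\rm s}\rfloor,\qquad J=\lfloor\eta^{d+1}K\rfloor,\qquad\gamma^2=c_0/(NM).$$
Take $U_i=0$ and, with independent $\xi_j$,
$$X(s)=\gamma\sum_{j\le J}\xi_j(s)v_j,\qquad v_j=\sum_{k\le K}v_{jk}\phi_k.$$

Let $\mathcal E=\{\sum v_{jk}^2\le2JK\}$. For $v\in\mathcal E$ we have $\sum_kk^{2p}\Gamma_{kk}\le2c_0$ and $\|R(0)\|\le2c_0/M$, so Assumptions 1–4 hold. Project onto step functions with values in the span of the $v_j$, and estimate the coefficients by (S.7). This gives
$$\mathcal R^*\le C\eta\gamma^2JK+CJ^2\eta^{-d}/(NM)\le C\eta\gamma^2JK.$$

Now give the $v_{jk}$ independent standard normal priors. Let $\Omega=(\int\xi_j\xi_{j'})_{j,j'}$, so that $E\operatorname{tr}\Omega=J$ and $E\operatorname{tr}\Omega^2\le C_2J$ with $C_2=3+C_1$. Given the $\xi_j$, the field $X$ is Gaussian. Its covariance has trace $\gamma^2K\operatorname{tr}\Omega$ and squared Hilbert–Schmidt norm $\gamma^4K\operatorname{tr}\Omega^2$.

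The conditional mutual information between $X$ and the data is at most the mean Kullback–Leibler divergence from pure noise, which is $c_0JK/2$. Revealing $1_{\mathcal E}$ adds at most $\log2$. Apply Lemma 6 conditionally, with $\lambda=4C_2\gamma^2$. For small $c_0$,
$$E\|X-1_{\mathcal E}\widetilde X\|^2\ge\gamma^2JK/2.$$
The contribution of $\mathcal E^c$ is $\gamma^2E(\sum v_{jk}^2;\mathcal E^c)=o(\gamma^2JK)$. Hence some $v\in\mathcal E$ has $\mathcal R(\widetilde X)\ge\gamma^2JK/4$. For small $c_1$, its regret is at least $\gamma^2JK/8\ge cA^{-d-1}\rho$.

**Part II: the second term is the larger.** Then $M\ge\min(M^*,N^{2p})=M^*$. Put $\zeta=\eta^{-d-1}$, so that $\zeta\le M$. Define
$$K=\lfloor\min(K_{\rm d},N)\rfloor,\qquad J=\lfloor K/\zeta^2\rfloor,\qquad\gamma^2=c_0J/N,\qquad\tau^2=\zeta/(MK).$$
Take $\Lambda=\phi_1\otimes\phi_1$ and
$$X(s)=\gamma\xi(s)(\phi_1+\tau v),\qquad v=\sum_{k=2}^{K+1}v_k\phi_k.$$
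The scaling makes the contrast with $v$ very informative, but keeps it below the analogue of the detection threshold for a rank-one spike (Baik et al., 2005).

Let $\mathcal E=\{K/2\le\|v\|^2\le2K\}$. Note that $J\zeta\le K$, $\gamma^2\zeta\le c_0$ and $K^{2p+1}\le NM$. For $v\in\mathcal E$,
$$\sum_kk^{2p}\Gamma_{kk}\le2+2^{2p+1}c_0,\qquad R(0)\le2\Lambda+4c_0I/M.$$
So Assumptions 1–4 hold for small $c_0$.

Apply (S.7) with $\phi=v/\|v\|$, for which $\langle\phi,\Gamma\phi\rangle\le2c_0/M$. After division by $\tau\|v\|$, each step function coefficient of $\gamma\xi$ is estimated with mean squared error at most $C/(N\zeta)$. Since $\|\phi_1+\tau v\|^2\le3$,
$$\mathcal R^*\le C\eta\gamma^2+CJ\eta^{-d}/(N\zeta)\le C\eta\gamma^2.$$

Give the $v_k$ independent standard normal priors. Given $\xi$ and the design, the observations are Gaussian with means $\gamma\xi(s_i)$ and covariance $\Sigma_0+\Sigma_1$. Here $\Sigma_0$ is block diagonal with blocks $I+\mathbf1\mathbf1^\top$, and
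$$(\Sigma_1)_{ij,i'j'}=\gamma^2\tau^2\xi(s_i)\xi(s_{i'})\sum_{k=2}^{K+1}\phi_k(t_{ij})\phi_k(t_{i'j'}).$$
We have $\Sigma_0\ge I$, $\Sigma_1\ge0$ and $\mathbf1^\top(I+\mathbf1\mathbf1^\top)^{-1}\mathbf1\le1$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the Kullback–Leibler divergence from $\mathcal N(0,\Sigma_0)$ is at most
$$\tfrac12\gamma^2\sum_i\xi(s_i)^2+\tfrac14\|\Sigma_1\|_{\rm HS}^2.$$
Separating diagonal from off-diagonal entries, and using $K\le NM$,
$$E\|\Sigma_1\|_{\rm HS}^2\le3\gamma^4\tau^4\{(NM)^2K+4NMK^2\}\le15c_0^2J^2\zeta^2/K\le15c_0^2J.$$
Thus the mutual information between $\xi$ and the data is at most $c_0J$, if $c_0\le1/8$.

Apply Lemma 6 to $\xi$ and $\widetilde\xi=1_{\mathcal E}\gamma^{-1}\langle\widetilde X(\cdot),\phi_1\rangle$, with $\lambda=4C_1/J$. For small $c_0$,
$$E\|\xi-\widetilde\xi\|^2\ge\tfrac34-8C_1(c_0+J^{-1}\log2)\ge\tfrac12.$$
The contribution of $\mathcal E^c$ is $P(\mathcal E^c)=o(1)$. Hence some $v\in\mathcal E$ has $\mathcal R(\widetilde X)\ge\gamma^2/4$. For small $c_1$, its regret is at least $\gamma^2/8\ge cA^{-2d-2}\rho$. ∎

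### S.3.4 Proof of Corollary 4.4

Constants here may also depend on $\nu$ and on the lower bound for $\|\psi\|$. Use all $N$ sites in (5), with $\phi=\psi/\|\psi\|$, and put $x_i=\langle w_i,\psi\rangle$. For $g$ in the reproducing kernel space of $\xi$, with norm $\|g\|_\xi$,
$$Q_\phi(w)\ge\frac{\{\|\psi\|g(s_0)-\sum_ix_ig(s_i)\}^2}{\|g\|_\xi^2}+B^{-2}\sum_ix_i^2\ge\frac{\|\psi\|^2g(s_0)^2}{\|g\|_\xi^2+B^2\sum_ig(s_i)^2}.$$
Take a smooth bump of height one at $s_0$, with radius $y/a_0$, where $y=L^{-1/(2\nu+d)}\le1$. Then $\|g\|_\xi^2\le Cy^{-2\nu}$ and $E\sum_ig(s_i)^2\le CLy^d$. Jensen's inequality and Lemma 3(a) give $\mathcal R^*\ge cL^{-2\nu/(2\nu+d)}$. The conclusion follows from Theorem 4.2 and $\mathcal R(\widehat X)\ge\mathcal R^*$. ∎
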